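# The Price of Distributional Robustness in Decomposition Methods for Two-stage Stochastic Mixed-integer Cone Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the iteration complexity of decomposition for distributionally robust two-stage mixed-integer cone programs, for every $\phi$-divergence ambiguity set. The stages are linked by $n$ variables in a box. Each scenario has at most $K$ integer assignments, each with an $L$-Lipschitz value function on the box. A method evaluates all scenarios at common trial points and receives one cut per assignment; its other computations are not counted. For $K\ge4n$ and $M\ge6K$, the smallest expected error that $M$ trial points can guarantee, uniformly in the number of scenarios, is
$$L\Big(\frac K{M^2}\Big)^{1/n}\sup_{K/M\le t\le1}\frac{\rho(t)}{t^{1/n}},$$
up to factors depending only on $n$. Here $\rho(t)$ is the largest probability that the ambiguity set gives to an event of nominal probability $t$. For fixed $n\ge2$, $K$ and $L$, the risk-neutral problem therefore needs $\Theta(\epsilon^{-n/2})$ trial points. A nondegenerate divergence ball preserves this order if and only if $\phi(w)$ grows at least like $w^{n/(n-1)}$. The $\chi^2$ and CVaR sets preserve it, whereas a total variation ball squares it, even with a binary first stage. The optimal algorithm keeps the cuts of different assignments separate and adds one random trial point per iteration.

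## 1 Introduction

The subject of this paper is the distributionally robust two-stage program
$$\min_{y\in\mathcal Y}\;F(y):=c^\top y+\max_{p\in\mathcal P}\sum_{\omega\in\Omega}p_\omega Q(Ty,\omega).\tag{DR}$$
The nonempty compact set $\mathcal Y\subset\mathbb R^m$ may be binary, continuous or mixed-integer. The scenario set $\Omega$ is finite, and $\mathcal P$ is a nonempty closed convex set of probability vectors. The first stage acts on the second through $n$ *linking variables* $u=Ty$, scaled so that $T\mathcal Y\subseteq D:=[0,1]^n$. The recourse function is
$$Q(u,\omega)=\min\big\{q^{\omega\top}x:\ W^\omega x+B^\omega u-e^\omega\in\mathcal K^\omega,\ \ \underline x^\omega\le x\le\overline x^\omega,\ \ x\in\mathbb Z^{l_1}\times\mathbb R^{l_2}\big\},$$
where $\mathcal K^\omega$ is a closed convex cone. Fixing the integer variables at an assignment $v$ gives a cone program, which is a *leaf* of the complete branching tree. Its value $f_{\omega v}(u)$ is convex in $u$, and
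$$Q(u,\omega)=\min_{v\in\mathcal L_\omega}f_{\omega v}(u),$$
where $\mathcal L_\omega$ is the set of leaves.

Luo and Mehrotra [18] solve (DR) with a binary first stage by combining dual solutions of branch-and-bound leaves into optimality cuts, and they prove finite convergence. In their experiments, replacing the nominal distribution by a total variation ball changed the iteration counts and final gaps very little. They took this as an indication that robustness does not add to the complexity of the problem. We ask for which ambiguity sets this is true.

We work under the following assumption.

**Assumption 1.**
(a) Every scenario has at most $K$ leaves.
(b) Every $f_{\omega v}$ is finite on $D$. Solving the leaf at $u\in D$ returns $f_{\omega v}(u)$ and a subgradient $g$ with $\|g\|_1\le L$, that is, the cut $f_{\omega v}(\cdot)\ge f_{\omega v}(u)+g^\top(\cdot-u)$ on $D$.

Part (b) holds for some $L$ when the leaves are strictly feasible for all $u\in D$. This is the condition of [18], imposed on the whole box.

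A *decomposition method* knows $c$, $T$, $\mathcal Y$, $\mathcal P$ and the index sets $\mathcal L_\omega$. It chooses *trial points* in $D$, adaptively and possibly at random. At each trial point it receives the cuts of all leaves of all scenarios, and this is its only access to the second stage. It then returns a point $\hat y\in\mathcal Y$, whose error is $F(\hat y)-\min_{\mathcal Y}F$. We count trial points and place no restriction on the master computations.

Let $\phi:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous with $\phi(1)=0$. The divergence ball of radius $r\ge0$ around a nominal distribution $p^0>0$ is
$$\mathcal P=\Big\{p\ge0:\ \sum_\omega p_\omega=1,\ \ \sum_\omega p^0_\omega\,\phi(p_\omega/p^0_\omega)\le r\Big\}.\tag{1}$$
Let $\rho(t)$ be the largest probability that such a ball gives to an event of nominal probability $t$, and put
$$\Gamma(\tau)=\sup_{\tau\le t\le1}\rho(t)/t^{1/n}.$$
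For given $n,K,L,\phi,r$, let $\mathcal E(M)$ be the infimum, over methods with $M$ trial points, of the worst expected error on instances satisfying Assumption 1 and (1). The number of scenarios is unrestricted. Our main result, Theorem 3.5, is that
$$\mathcal E(M)\asymp L\,(K/M^2)^{1/n}\,\Gamma(K/M)\qquad\text{for }K\ge4n,\ M\ge6K.\tag{2}$$
Throughout, $\asymp$ hides factors that depend only on $n$. The risk-neutral problem has $\Gamma\equiv1$, so $\Gamma$ measures the price of robustness.

### 1.1 Literature Review

Carøe and Tind [7] proposed master problems built from nonconvex dual functions of the integer recourse problem. Hassanzadeh and Ralphs [11] developed this idea using the duals at the leaves of a branch-and-bound tree, and our master problem is of their type. Sen and Sherali [23] instead convexify the disjunction over the leaves, which gives linear cuts that are tight at binary first-stage points. Finitely convergent methods for distributionally robust models with a binary first stage appear in [2, 17, 18]. For more general first stages, convergence is obtained by branching [6, 20], scaled cuts [13], nonconvex cuts [1, 8] or nonlinear dual regularizers [24].

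Less is known about rates. Zhang and Sun [25] prove an $O(\epsilon^{-n})$ iteration bound for Lipschitz-regularized mixed-integer nonlinear programs. They show that it is sharp for their algorithm, which does not use the leaf structure. They treat distributionally robust convex programs in [26]. Robertson, Cheng and Scott [21] relate the convergence order of scenario-wise relaxations to smoothness of the value functions, a property that integer recourse usually lacks.

For convex problems, Lan and Zhang [14] show that risk-averse optimization can match the communication complexity of risk-neutral optimization. By (2), the analogous statement for integer recourse depends on the ambiguity set and on $n$. The effect of the divergence on stochastic gradient complexity and on sample size is studied in [15] and [16].

The exponent $n/2$ is classical in the polyhedral approximation of one convex body or function [5, 9]. Pairing a sublevel set of a convex function with its polar goes back to Alexandrov's estimate. Bonito et al. [3] combine this pairing with Mahler's inequality to recover a convex function from samples. Our difficulty is that many functions share the same trial points, the master chooses these points adaptively, and the worst-case distribution can select the scenarios that are approximated badly. Our lower bound uses the standard device of hiding a local perturbation [19].

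The contributions of this paper are:

- an algorithm with an error bound for every closed convex $\mathcal P$ and every compact $\mathcal Y$;
- a matching lower bound for every divergence ball when $K\ge4n$, already for second-order-cone recourse and a binary first stage;
- the resulting characterization of the divergences for which robustness is free.

Section 2 develops the algorithm and Section 3 proves (2). Section 4 evaluates (2) for standard ambiguity sets. Section 5 examines what changes when the leaves are convexified or when scenarios use different trial points. Section 6 concludes.

## 2 An Algorithm with Leaf Cuts and Random Trial Points

### 2.1 Structure of the algorithm

Write $\mathcal R(X)=\max_{p\in\mathcal P}\sum_\omega p_\omega X_\omega$. This function is monotone, subadditive and positively homogeneous. To *evaluate* a point means to solve every leaf there and store the resulting cuts.

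**Algorithm 1.** For $k=1,2,\dots$:

1. Draw $z^k$ uniformly from $D$, independently of the past, and evaluate it.
2. Let $f^k_{\omega v}$ be the maximum of the stored cuts of leaf $(\omega,v)$. Find an optimal solution $y^k$ and the value $\mathrm{LB}_k$ of the master problem
$$\min_{y\in\mathcal Y}\ c^\top y+\mathcal R\Big(\big(\min_{v\in\mathcal L_\omega}f^k_{\omega v}(Ty)\big)_{\omega\in\Omega}\Big).\tag{3}$$
3. Evaluate $u^k=Ty^k$. Put $\mathrm{UB}_k=\min_{i\le k}F(y^i)$, and keep a minimizing $y^i$ as the incumbent.

The gap $\mathrm{UB}_k-\mathrm{LB}_k$ is nonincreasing and bounds the error of the incumbent. The algorithm has no parameters. The inner minima in (3) can be modeled with one binary variable per leaf, and this number does not grow with $k$. All selections of subgradients and minimizers are taken to be measurable.

By scaling, we assume $L=1$ in Sections 2.2 and 2.3.

### 2.2 A potential for one leaf

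Fix a leaf and write $f$ for its value function. Let $H$ be a finite set of pairs $(z,g_z)$, each consisting of an evaluated point and the returned subgradient. For $g\in\mathbb R^n$ define
$$C_H(g)=\{x\in D:\ (g_z-g)^\top(x-z)\le0\ \ \forall(z,g_z)\in H\}.$$
This polytope is the localization set of a cutting-plane method for minimizing $f(x)-g^\top x$. We average its volume over the tilts $g$ in the set $G=\{g:\|g\|_1\le2\}$, which has volume $4^n/n!$:
$$\Phi(H)=\frac1{\operatorname{vol}G}\int_G\operatorname{vol}C_H(g)\,dg\in[0,1].$$
Adding pairs to $H$ cannot increase $\Phi$. To quantify the decrease, put
$$\operatorname{dep}(z,C)=\inf_{a\ne0}\operatorname{vol}\{x\in C:a^\top(x-z)>0\},\qquad \Delta_H(z)=\frac1{\operatorname{vol}G}\int_G\operatorname{dep}(z,C_H(g))\,dg.$$
Evaluating $z$ decreases $\Phi$ by at least $\Delta_H(z)$, whichever subgradient is returned.

**Lemma 2.1.** $\displaystyle\int_D\Delta_H(z)\,dz\ge\frac{\Phi(H)^2}{3\cdot4^n}$.

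*Proof.* Let $C\subseteq D$ be a convex body with centroid $\bar x$. The set $\frac12(\bar x+C)$ has volume $2^{-n}\operatorname{vol}C$. For each $z$ in this set, the body $z+\frac12(C-\bar x)$ lies in $C$ and has centroid $z$. Grünbaum's inequality (Appendix A) gives $\operatorname{dep}(z,C)\ge\frac13 2^{-n}\operatorname{vol}C$. Hence
$$\int_D\operatorname{dep}(z,C)\,dz\ge\frac{(\operatorname{vol}C)^2}{3\cdot4^n}.$$
This also holds when $\operatorname{vol}C=0$. Take $C=C_H(g)$, average over $G$, and apply Jensen's inequality. ∎

### 2.3 Errors at the master solutions

The next lemma shows that a large error at any point forces a large decrease of the same potential.

**Lemma 2.2.** Let $H\neq\emptyset$ and $u\in D$, let $g_u$ be the subgradient returned at $u$, and suppose that
$$\delta:=f(u)-\max_{(z,g_z)\in H}\{f(z)+g_z^\top(u-z)\}>0.$$

(a) There are convex bodies $A\subseteq D$ and $B\subseteq G$ such that $A\subseteq C_H(g)$ for all $g\in B$, and $\operatorname{vol}A\cdot\operatorname{vol}B\ge2(\delta/64)^n\operatorname{vol}G$.

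(b) Adding $(u,g_u)$ to $H$ decreases $\Phi$ by at least $(\delta/64)^n$.

*Proof.* For $s\in D-u$ let $\xi(s)=f(u+s)-f(u)-g_u^\top s$. This function is convex, and $0\le\xi(s)\le2\|s\|_\infty\le2$. In the same way $\delta\le2$. Define
$$S=\{s\in D-u:\xi(s)\le\delta\},\qquad W=\tfrac\delta3(S-S)^\circ,\qquad A=u+\tfrac14S,\qquad B=g_u+W,$$
where $^\circ$ denotes the polar body. Since $0\in S$, we have $A\subseteq D$ and $|w^\top s|\le\delta/3$ for all $w\in W$ and $s\in S$.

By convexity $S\supseteq\frac\delta2(D-u)$, so $S-S\supseteq\frac\delta2[-1,1]^n$. Thus $\|w\|_1\le2/3$ on $W$, and $B\subseteq G$. The Rogers–Shephard and reverse Santaló inequalities (Appendix A) give
$$\frac{\operatorname{vol}A\cdot\operatorname{vol}B}{\operatorname{vol}G}\ge\frac{n!}{4^n}\Big(\frac\delta{12}\Big)^n\frac2{4^n}\,\frac{\pi^n}{n!}=2\Big(\frac{\pi\delta}{192}\Big)^n\ge2\Big(\frac\delta{64}\Big)^n.$$

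To prove the inclusion in (a), fix $s\in S$, $w\in W$ and $(z,g_z)\in H$. Put $\delta_z=f(u)-f(z)-g_z^\top(u-z)\ge\delta$ and $\xi_z=\xi(z-u)\ge0$. Then
$$(g_z-g_u)^\top(u-z)=-\delta_z-\xi_z.$$
The cut from $z$ is valid at $u+s$, which gives
$$(g_z-g_u)^\top s\le\delta_z+\xi(s)\le2\delta_z.$$
By convexity $\frac{\delta}{\delta+\xi_z}(z-u)\in S$, which gives
$$w^\top(z-u)\le(\delta+\xi_z)/3.$$
Combining these three relations,
$$(g_z-g_u-w)^\top\big(u+\tfrac14s-z\big)\le-\delta_z-\xi_z+\frac{\delta_z}2+\frac{\delta+\xi_z}3+\frac\delta{12}\le0.$$
Hence $u+\frac14s\in C_H(g_u+w)$, and (a) follows.

The constraint contributed by $(u,g_u)$ excludes $u+\frac14s$ from $C_H(g_u+w)$ exactly when $w^\top s<0$. Because $W=-W$, this happens on half of the volume of $A\times B$. This proves (b). ∎

Let $\delta^k_{\omega v}=f_{\omega v}(u^k)-f^k_{\omega v}(u^k)\ge0$ be the error of a leaf at the $k$th master solution.

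**Proposition 2.3.** For every leaf and every $j\ge1$,
$$\mathbb E\sum_{k>j}(\delta^k_{\omega v})^n\le\frac{3\cdot256^n}j.$$

*Proof.* Let $\Phi_k$ be the potential of the leaf after iteration $k$, with $\Phi_0=1$. Put $x_k=\mathbb E\Phi_k$ and $a=1/(3\cdot4^n)$. Lemma 2.1, applied to Step 1 conditionally on the past, and Jensen's inequality give $x_k\le x_{k-1}-ax_{k-1}^2$. Thus $1/x_k\ge1/x_{k-1}+a$ whenever $x_k>0$, and so $x_j\le1/(aj)$.

By Lemma 2.2(b), Step 3 of iteration $k$ decreases the potential by at least $(\delta^k_{\omega v}/64)^n$. The sum in the statement is therefore at most $64^n\Phi_j$. ∎

The proof does not use how the points $u^k$ are chosen. The bound therefore holds for all leaves of all scenarios along the same sequence of trial points.

### 2.4 Convergence rate of the algorithm

For a probability vector $p^0$ and $\tau>0$, define
$$\psi(\tau)=\max\Big\{\mathcal R(X):\ X\in[0,1]^\Omega,\ \ \sum_\omega p^0_\omega X_\omega^n\le\tau\Big\}.$$

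**Theorem 2.4.** Let Assumption 1 hold. For every closed convex $\mathcal P$, every probability vector $p^0$ and every $j\ge1$, Algorithm 1 satisfies
$$\mathbb E\,[\mathrm{UB}_{3j}-\mathrm{LB}_{3j}]\le772\,L\,j^{-1/n}\,\psi(K/j).$$

*Proof.* Scale to $L=1$ and put $\delta^k_\omega=\max_v\delta^k_{\omega v}$. Then $Q(u^k,\omega)\le\min_vf^k_{\omega v}(u^k)+\delta^k_\omega$. Monotonicity and subadditivity of $\mathcal R$ give
$$\mathrm{UB}_{3j}-\mathrm{LB}_{3j}\le F(y^k)-\mathrm{LB}_k\le\mathcal R(\delta^k)\qquad\forall k\le3j.\tag{4}$$

Partition $D$ into $\lfloor j^{1/n}\rfloor^n\le j$ cubes of side at most $2j^{-1/n}$. Call an iteration $k\in\{j+1,\dots,3j\}$ *good* if $u^k$ lies in the same cube as some $u^i$ with $i<k$. At least $j$ iterations are good. For each of them, the cuts from $u^i$ give
$$\delta^k_\omega\le2\|u^k-u^i\|_\infty\le4j^{-1/n}\qquad\forall\omega\in\Omega.$$

Let $V=\sum_{k>j}\sum_\omega p^0_\omega\sum_v(\delta^k_{\omega v})^n$. Proposition 2.3 gives $\mathbb EV\le3\cdot256^nK/j$. Some good iteration $k$ has $\sum_\omega p^0_\omega(\delta^k_\omega)^n\le V/j$. For this $k$, put
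$$\Lambda=\max\{4,(jV/K)^{1/n}\},\qquad X=j^{1/n}\delta^k/\Lambda.$$
Then $X\in[0,1]^\Omega$ and $\sum_\omega p^0_\omega X^n_\omega\le V/\Lambda^n\le K/j$. By (4), the gap is at most $\Lambda j^{-1/n}\psi(K/j)$. Finally, $\mathbb E\Lambda\le4+3^{1/n}\cdot256\le772$ by Jensen's inequality. ∎

## 3 Optimality of the Algorithm for $\phi$-divergence Ambiguity Sets

### 3.1 Reduction to a single event

From now on $\mathcal P$ has the form (1). By Jensen's inequality, the largest probability of an event is attained by a likelihood ratio that is constant on the event and on its complement. Hence $\rho(1)=1$, and for $0<t<1$,
$$\rho(t)=\max\Big\{s\in[0,1]:\ t\,\phi\Big(\frac st\Big)+(1-t)\,\phi\Big(\frac{1-s}{1-t}\Big)\le r\Big\}.\tag{5}$$
In particular, $\rho$ depends only on $\phi$ and $r$. The constraint in (5) is jointly convex in $(t,s)$, so $\rho$ is concave. Since $t\le\rho(t)\le1$, it follows that $\rho$ is nondecreasing and $\rho(t)/t$ is nonincreasing.

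**Lemma 3.1.** If $p^0$ is the nominal distribution and $0<\tau\le1$, then $\psi(\tau)\le4\tau^{1/n}\Gamma(\tau)$.

*Proof.* Let $X$ and $p\in\mathcal P$ attain $\psi(\tau)$, and put $w_\omega=p_\omega/p^0_\omega$. Consider the linear program
$$\max_{\mu\ge0}\Big\{\sum_\omega\mu_\omega w_\omega X_\omega:\ \sum_\omega\mu_\omega=1,\ \sum_\omega\mu_\omega w_\omega=1,\ \sum_\omega\mu_\omega\phi(w_\omega)\le r,\ \sum_\omega\mu_\omega X_\omega^n\le\tau\Big\}.$$
The point $p^0$ is feasible and has value $\psi(\tau)$. An optimal vertex $\mu$ has at most four nonzero entries, so $\mu_\omega w_\omega X_\omega\ge\psi(\tau)/4$ for some $\omega$ with $t:=\mu_\omega>0$.

The constraints place the vector with entries $\mu_{\omega'}w_{\omega'}$ in the divergence ball around $\mu$. Hence $tw_\omega\le\rho(t)$. They also give $X_\omega\le\min\{1,(\tau/t)^{1/n}\}$. If $t\ge\tau$, then $tw_\omega X_\omega\le\tau^{1/n}\rho(t)/t^{1/n}$. If $t<\tau$, then $tw_\omega X_\omega\le\rho(\tau)$. Both bounds are at most $\tau^{1/n}\Gamma(\tau)$. ∎

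### 3.2 An instance with many optimal solutions

Fix $K\ge4n$, $M\ge K$ and $t\in[K/M,1]$. We build an instance in which every first-stage solution is costly in a fraction of order $t$ of the scenarios.

Choose the following integer powers of two:

- $\nu\ge1$ is the largest one with $4n\nu^n\le K$, so that $K^{1/n}/8\le\nu\le K^{1/n}$;
- $h$ satisfies $4M^{1/n}\le1/h<8M^{1/n}$;
- $\sigma$ is the largest one with $\sigma\le t^{1/n}/8$.

Put $d=2/\nu$ and $b=\sigma d$. The ratio $h/d$ is a power of two and is at most $(K/M)^{1/n}/8$, so $h/d\le\sigma$. Therefore
$$h\le b\le d/8\le1/4,$$
and $b/h$ and $d/h$ are integers.

Let $E$ be the set of the $2n$ signed coordinate vectors, and let $\kappa=1/(2\sqrt n)$. Define
$$\gamma_s(x)=b-s^\top x+\kappa\Big(\sqrt{b^2+\|x\|_2^2}-b\Big)\quad(s\in E),\qquad\beta(x)=\max\Big\{0,\min_{s\in E}\gamma_s(x)\Big\}.$$
Each $\gamma_s$ is convex with $\|\nabla\gamma_s\|_1\le3/2$. Its last term lies between $0$ and $\|x\|_\infty/2$, so
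$$(b-\|x\|_\infty)_+\le\beta(x)\le(b-\|x\|_\infty/2)_+.\tag{6}$$

The scenarios are the points of $\Omega=\{0,h,\dots,d-h\}^n$, with the uniform nominal distribution. Their number is at most $128^nM/K$. Scenario $\omega$ has the $\nu^n$ *centers*
$$A_\omega=(\omega+d\mathbb Z^n)\cap[-\tfrac12,\tfrac32)^n.$$
It has one leaf for each $a\in A_\omega$ and $s\in E$, with value function
$$f_{\omega as}(u)=\max\{0,\ \gamma_s(u-a),\ w_a(u)\}.\tag{7}$$
Here
$$w_a(u)=\max\{e^\top(u-a)-d/2:\ e\in E,\ a+de\in A_\omega\},$$
and a maximum over the empty set is $-\infty$.

We take $c=0$ and allow either of two first stages. In the continuous one, $\mathcal Y=D$ and $T=I$. In the binary one, $\mathcal Y=\{0,1\}^m$ with $2^m=h^{-n}$, and $T$ is the binary expansion map onto $\{0,h,\dots,1-h\}^n$. Write $F_0(u)=\mathcal R(Q(u,\cdot))$ and $F_0^*=\min_{T\mathcal Y}F_0$.

**Lemma 3.2.** For $u\in D$ we have $Q(u,\omega)=\sum_{a\in\omega+d\mathbb Z^n}\beta(u-a)\le b$. Moreover $F_0^*\ge\frac b2\rho(\sigma^n)$, and $F_0=F_0^*$ on a set $Z\subseteq T\mathcal Y$ that is a translate of $\{0,h,\dots,1-h\}^n$.

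*Proof.* By (7), $Q(u,\omega)=\min_{a\in A_\omega}\max\{\beta(u-a),w_a(u)\}$. By (6), a term of the stated sum is nonzero only if $\|u-a\|_\infty<2b$. At most one lattice point $a$ satisfies this, and it belongs to $A_\omega$.

Suppose such a point $a$ exists. Then $w_a(u)<0$. For another center $a'$, choose a coordinate in which $a'$ and $a$ differ, and let $e\in E$ point from $a'$ toward $a$ in that coordinate. Then $a'+de\in A_\omega$, so $w_{a'}(u)\ge d/2-2b>b$. Hence $Q(u,\omega)=\beta(u-a)$.

If no such point exists, a center $a$ nearest to $u$ in Euclidean distance has $w_a(u)\le0$ and $\beta(u-a)=0$. Hence $Q(u,\omega)=0$. This proves the formula.

Exactly a fraction $(b/d)^n=\sigma^n$ of the scenarios have a lattice point in $u+[-b/2,b/2)^n$. By (6), these scenarios cost at least $b/2$, so $F_0(u)\ge\frac b2\rho(\sigma^n)$.

Finally, translating $u$ by a vector of $h\mathbb Z^n$ permutes the scenarios in the formula, and $\mathcal P$ is invariant under permutations. Thus $F_0$ has period $h$ in every coordinate, which gives $Z$. ∎

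### 3.3 Hiding a better solution

Put $\eta=h^2/(1152n^2b)\le b$. For $z\in Z$, let $B_z$ be the closed Euclidean ball of radius $h/3$ around $z$. These balls are pairwise disjoint.

We define an instance $I_z$ by modifying the leaves (7) for which $\|z-a\|_\infty<2b$. In each of them we replace $\gamma=\gamma_s(\cdot-a)$ by
$$\tilde\gamma(u)=\inf_{0<\lambda\le1}\Big\{(1-\lambda)(\gamma(z)-\eta)+\lambda\gamma\Big(z+\frac{u-z}\lambda\Big)\Big\}.\tag{8}$$
Geometrically, this adds the point $(z,\gamma(z)-\eta)$ to the epigraph of $\gamma$ and takes the convex hull. Let $F_z$ be the objective of $I_z$ as a function of $u$.

**Lemma 3.3.** The instance $I_z$ has a mixed-binary second-order-cone second stage with strictly feasible leaves, and it satisfies Assumption 1 with $L=3/2$. Its leaf functions agree with (7) outside $B_z$, and
$$F_z(z)\le F_0^*-\tfrac\eta2\rho(\sigma^n).$$

*Proof.* With $x=u-z+\lambda(z-a)$, the last term of (8) equals
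$$\lambda(1-\kappa)b-s^\top x+\kappa\|(\lambda b,x)\|_2.$$
This expression is jointly convex in $(u,\lambda)$ and continuous at $\lambda=0$. Hence $\tilde\gamma$ is convex and second-order-cone representable. It is an infimum of functions of $u$ that are $3/2$-Lipschitz in $\|\cdot\|_\infty$, so it has the same Lipschitz constant.

Repeat leaves until their number is a power of two $2^l<4n\nu^n\le K$, and index them by $v\in\{0,1\}^l$. Use the second-stage problem
$$\min\big\{\theta:\ \theta+N\|v'-v\|_1\ge f_v(u)\ \ \forall v,\quad v'\in\{0,1\}^l,\quad -1\le\theta\le N\big\},$$
in which $\|v'-v\|_1$ is written as an affine function of $v'$. For large $N$, fixing $v'=v$ gives a strictly feasible cone program whose value near $D$ is $f_v(u)$.

We next show that the modification is local. On $B_z$ we have $\|u-a\|_2\le3b\sqrt n$, and so
$$\nabla^2\gamma(u)\succeq\frac{\kappa b^2}{(b^2+\|u-a\|_2^2)^{3/2}}\,I\succeq\frac I{64n^2b}.$$
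Let $u\notin B_z$, let $\ell$ be the tangent of $\gamma$ at $u$, and let $\zeta(\tau)$ be the value of $\gamma$ at distance $\tau$ from $z$ in the direction of $u$. Then
$$\gamma(z)-\ell(z)=\int_0^{\|u-z\|_2}\tau\zeta''(\tau)\,d\tau\ge\frac{(h/3)^2}{2\cdot64n^2b}=\eta.$$
Together with $\ell\le\gamma$, this shows that every expression in the infimum (8) is at least $\ell(u)=\gamma(u)$. The choice $\lambda=1$ gives equality, so $\tilde\gamma(u)=\gamma(u)$.

At the point $z$ we have $\tilde\gamma(z)=\gamma(z)-\eta$, and $w_a(z)<0$ in every modified leaf. A scenario without modified leaves has $Q(z,\omega)=0$. The new cost of each scenario at $z$ is therefore at most
$$(Q(z,\omega)-\eta)_+\le(1-\eta/b)\,Q(z,\omega),$$
where we used $0\le Q\le b$. Monotonicity and homogeneity of $\mathcal R$ give $F_z(z)\le(1-\eta/b)F_0^*$. Lemma 3.2 completes the proof. ∎

**Proposition 3.4.** There is $c_n>0$, depending only on $n$, with the following property. Scale the costs of the instances $I_z$ by $2L/3$. Then every decomposition method with $M$ trial points has expected error at least
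$$c_nL\,(K/M^2)^{1/n}\,\rho(t)/t^{1/n}$$
on at least one of them.

*Proof.* We argue before scaling. Let every leaf return its subgradient of least Euclidean norm, which depends only on the function near the trial point.

Fix the random choices of the method and run it on the instance of Section 3.2. Its $M$ trial points and the point $T\hat y$ meet at most $M+1$ of the balls $B_z$. Since $|Z|=h^{-n}\ge4M$, at least half of the balls are missed.

If $B_z$ is missed, the method receives the same cuts on $I_z$ and returns the same $\hat y$. Then $F_z(T\hat y)=F_0(T\hat y)\ge F_0^*$, so its error on $I_z$ is at least $\eta\rho(\sigma^n)/2$. Averaging over $z$ and over the random choices, some $I_z$ has expected error at least $\eta\rho(\sigma^n)/4$.

Since $16^{-n}t\le\sigma^n\le t$ and $\rho(t)/t$ is nonincreasing, we have $\rho(\sigma^n)\ge16^{-n}\rho(t)$. Also
$$\eta=\frac{h^2\nu}{2304\,n^2\sigma}\ge\frac{(K/M^2)^{1/n}}{64\cdot2304\,n^2\,t^{1/n}}.$$
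Multiplying these bounds proves the claim. ∎

The same proof applies if the method is shown every leaf function on an arbitrarily small neighborhood of each trial point. In particular, derivatives of higher order would not help.

### 3.4 The minimax rate

**Theorem 3.5.** There are an absolute constant $C$ and constants $c_n>0$ such that, for all $\phi$, $r\ge0$, $L>0$, $K\ge4n$ and $M\ge6K$,
$$c_nL\Big(\frac K{M^2}\Big)^{1/n}\Gamma\Big(\frac KM\Big)\ \le\ \mathcal E(M)\ \le\ CL\Big(\frac K{M^2}\Big)^{1/n}\Gamma\Big(\frac KM\Big).$$
Algorithm 1 attains the upper bound. The lower bound already holds for mixed-binary second-order-cone recourse with at most $128^nM/K$ equiprobable scenarios, and with either a binary or a continuous first stage.

*Proof.* For the lower bound, take the supremum over $t$ in Proposition 3.4.

For the upper bound, run $3j$ iterations with $j=\lfloor M/6\rfloor$. They use at most $M$ trial points, and $j\ge\max\{K,M/12\}$. By Theorem 2.4 and Lemma 3.1, the expected gap is at most $3088L(K/j^2)^{1/n}\Gamma(K/j)$. Finally, $\Gamma(K/j)\le\Gamma(K/M)$. ∎

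## 4 Illustrative Ambiguity Sets

Fix $n$, $K\ge4n$ and $L$. We say that robustness is *free* if the ratio of $\mathcal E(M)$ to its risk-neutral counterpart stays bounded as $M\to\infty$. We call the ball *nondegenerate* if $r>0$ and $\phi$ is finite at some point of $[0,1)$.

**Corollary 4.1.** Let $n\ge2$ and $K\ge4n$, and let the ball be nondegenerate. Robustness is free if and only if
$$\liminf_{w\to\infty}\frac{\phi(w)}{w^{n/(n-1)}}>0.$$

*Proof.* By Theorem 3.5, robustness is free exactly when $\rho(t)/t^{1/n}$ is bounded on $(0,1]$. Put $q=n/(n-1)$.

Suppose the limit inferior is positive. Then $w^q\le A(\phi(w)+1)$ for some $A$ and all $w\ge0$. For $s=\rho(t)$, the constraint in (5) gives $t(s/t)^q\le A(r+1)$. Thus $\rho(t)\le(A(r+1))^{1/q}t^{1/n}$.

Otherwise there are $1<w_i\to\infty$ and $0<a_i\to0$ with $\phi(w_i)\le a_iw_i^q$. By nondegeneracy and convexity, $\phi\le r/2$ on $[1-s_0,1]$ for some $s_0\in(0,1)$. Put
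$$t_i=\min\{r/(2a_iw_i^q),\ s_0/w_i\}.$$
For $t=t_i$ and $s=t_iw_i$, each of the two terms in (5) is at most $r/2$. Hence
$$\rho(t_i)/t_i^{1/n}\ge w_it_i^{1/q}=\min\big\{(r/(2a_i))^{1/q},\ s_0^{1/q}w_i^{1/n}\big\}\to\infty.\qquad∎$$

The following table gives the optimal number of trial points for expected error $\epsilon$, with $\lambda=L/\epsilon$. The entries are exact up to factors depending only on $n$, for $K\ge4n$ and all sufficiently small $\epsilon$. They follow by solving (5) and inverting (2). The symbol $\sim$ refers to $t\to0$.

| Ambiguity set | $\rho(t)$ | Trial points |
|---|---|---|
| Nominal distribution | $t$ | $\sqrt K\,\lambda^{n/2}$ |
| CVaR: $p\le p^0/\alpha$ | $\min\{1,t/\alpha\}$ | $\sqrt{K/\alpha}\,\lambda^{n/2}$ |
| $\chi^2$: $\phi=(w-1)^2$, $n\ge2$ | $\min\{1,t+\sqrt{rt(1-t)}\}$ | $\sqrt{(1+r)K}\,\lambda^{n/2}$ |
| $\phi=\lvert w-1\rvert^q$, $1-\frac1n<\frac1q<1$, $r>0$ | $\sim r^{1/q}t^{1-1/q}$ | $(r^{1/q}K^{1-1/q}\lambda)^{1/(1+1/n-1/q)}$ |
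| Kullback–Leibler: $\phi=w\log w-w+1$, $r>0$ | $\sim r/\log(1/t)$ | $(r\lambda/\log\lambda)^n$ |
| Total variation: $\phi=\lvert w-1\rvert$, $r\le2$ | $\min\{1,t+r/2\}$ | $\sqrt K\,\lambda^{n/2}+(r\lambda)^n$ |

For the $\chi^2$ ball, $\rho(t)\le\min\{1,\sqrt{(1+r)t}\}$, with equality at $t=1/(1+r)$. Hence $\Gamma(\tau)=(1+r)^{1/n}$ for $n\ge2$ and small $\tau$. For $n=1$ the fourth row applies and gives order $\epsilon^{-2/3}$, against $\epsilon^{-1/2}$ for the nominal problem. Thus $\chi^2$ robustness has a polynomial price with one linking variable and is free with two or more.

For the total variation ball used in [18],
$$\mathcal E(M)\asymp L\big[(K/M^2)^{1/n}+rM^{-1/n}\big].$$
The robust and nominal worst-case counts have the same order as long as $\epsilon$ is at least of order $Lr^2K^{-1/n}$. At higher accuracy the exponent doubles. This also happens with a binary first stage.

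**Corollary 4.2.** Fix $n$, $K\ge4n$, $L$ and $0<r\le2$. For infinitely many $m$, there are an accuracy $\epsilon$ and a family of second-order-cone instances with $\mathcal Y=\{0,1\}^m$ for which the following hold.

(a) Under the total variation ball of radius $r$, every decomposition method needs $\Omega(2^m)$ trial points to have expected error at most $\epsilon$ on the whole family.

(b) Under the nominal distribution, Algorithm 1 reaches expected gap $\epsilon$ on each instance with $O(2^{m/2})$ trial points.

*Proof.* Apply Proposition 3.4 with the binary first stage and $t=K/M$. Here $4M\le2^m<8^nM$ and $\rho(t)\ge r/2$. Thus $M$ trial points do not suffice for $\epsilon=c_nLrM^{-1/n}/4$. By the upper bound of Theorem 3.5 with $\Gamma\equiv1$, the nominal problems reach this accuracy with $O(\sqrt M)$ trial points. ∎

## 5 Two Variations of the Decomposition Scheme

### 5.1 Convexifying the leaves

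The cuts of [18, 23] convexify the disjunction over the leaves of each scenario. For a continuous first stage, such cuts can be combined with branching. We show that no branching rule then recovers the optimal order for the $\chi^2$ ball.

Let $\mathcal Y=D$, $T=I$ and $c=0$. For a convex set $C\subseteq D$, let $Q_C(\cdot,\omega)$ be the convex envelope of $Q(\cdot,\omega)$ on $C$. Every linear scenario cut that is valid on $C$ lies below this envelope. A node bound obtained by aggregating such cuts with distributions from $\mathcal P$ is therefore at most
$$\mathrm{LB}(C)=\inf_{u\in C}\mathcal R(Q_C(u,\cdot)).$$

**Proposition 5.1.** Fix $n\ge2$ and a $\chi^2$ ball of radius $r>0$. For every small $\epsilon>0$, there is an instance with $K=2$ and $L=1$ such that every cover of $D$ by convex sets $C$ with $\mathrm{LB}(C)\ge\min F-\epsilon$ has $\Omega(\epsilon^{-2n/3})$ members.

*Proof.* Choose a finite set $A$ of at least $64n(1+r)/r$ vectors with $\|a\|_1=1$, any $n$ of which are linearly independent. By compactness there is $\sigma>0$ such that every Euclidean unit vector $e$ satisfies $|a^\top e|<\sigma$ for at most $n-1$ vectors $a\in A$.

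Let $1/h$ be a large integer, $\Theta=h\mathbb Z\cap[-1,1]$ and $t=1/|\Theta|\ge h/3$. Take equiprobable scenarios $\omega=(a,\theta)\in A\times\Theta$ with
$$Q(u,\omega)=(h-|a^\top u-\theta|)_+=\min_{\pm}\big(h\pm(a^\top u-\theta)\big)_+.$$
For each $u$ and $a$, at least one $\theta$ gives $Q\ge h/2$, and at most two give $Q>0$. For small $h$ it follows that
$$\min F\ge\tfrac h2\rho(t)\ge h\sqrt{rt/8}.$$

Suppose that $C$ contains two points $u\pm x$ with $\|x\|_2\ge2h/\sigma$. If $|a^\top x|\ge2h$, then $Q(\cdot,\omega)$ vanishes either at $u$ or at both points $u\pm x$. In both cases $Q_C(u,\omega)=0$.

Thus $Q_C(u,\omega)>0$ for at most $2(n-1)$ scenarios. Their nominal probability is at most $rt/(32(1+r))$. Since $\rho(t')\le\sqrt{(1+r)t'}$ for every $t'$, we obtain $\mathrm{LB}(C)\le h\sqrt{rt/32}$. Therefore
$$\min F-\mathrm{LB}(C)\ge h\sqrt{rt/32}\ge h^{3/2}\sqrt{r/96}.$$
Choose $h$ of order $\epsilon^{2/3}$ so that the right side exceeds $\epsilon$. Every set in the cover then has diameter at most $4h/\sigma$, so there are $\Omega(h^{-n})$ sets. ∎

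By Theorem 2.4 and Lemma 3.1, Algorithm 1 reaches expected gap $\epsilon$ on these instances in $O(\epsilon^{-n/2})$ iterations.

### 5.2 Separate trial points for the scenarios

Theorem 3.5 concerns methods that send the same point to every scenario, as Benders' decomposition does. This restriction is essential: without it, the factor $\Gamma$ can be removed.

**Proposition 5.2.** Let Assumption 1 hold, and let each scenario choose its own trial points. For every $j\ge1$ and every $\mathcal P$, a deterministic choice of $2j$ points per scenario, followed by one solution of (3), gives error at most $256L(18K/j^2)^{1/n}$.

*Proof.* Scale to $L=1$ and fix a scenario. Let $H_v$ be the current data of leaf $v$, and let $\bar\Phi=\sum_v\Phi(H_v)$. At each step, evaluate a point at which $\sum_v\Delta_{H_v}$ is at least half of its supremum. This function is determined by the stored cuts.

By Lemma 2.1 and the Cauchy–Schwarz inequality, each step decreases $\bar\Phi$ by at least $\bar\Phi^2/(6\cdot4^nK)$. As in Proposition 2.3, we get $\bar\Phi\le6\cdot4^nK/j$ after $j$ steps.

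Suppose that some leaf has error $\delta>0$ at some point after $2j$ steps. Its error there was at least $\delta$ before each of the last $j$ steps. At each of these steps, Lemma 2.2(a) and Grünbaum's inequality show that $\Delta_{H_v}\ge\frac23(\delta/64)^n$ at the centroid of $A$. The step therefore decreases $\bar\Phi$ by at least $\frac13(\delta/64)^n$. Hence
$$\tfrac j3(\delta/64)^n\le6\cdot4^nK/j,$$
that is, $\delta\le256(18K/j^2)^{1/n}$. The objective of (3) thus underestimates $F$ by at most this amount on all of $\mathcal Y$. ∎

## 6 Concluding Remarks

For methods with common trial points, the worst-case price of a divergence ball is determined by comparing $\rho(t)$ with $t^{1/n}$. The behavior observed by Luo and Mehrotra holds in the worst case for CVaR sets, for $\chi^2$ balls with $n\ge2$, and for total variation balls at coarse accuracy. It fails for total variation and Kullback–Leibler balls at high accuracy.

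These results count trial points and do not bound running time. The master problem is nonconvex, and $K$ can be exponential in the number of second-stage integer variables. The lower bound needs $K\ge4n$, allows the number of scenarios to grow with $M$, and has a constant that decreases exponentially in $n$. It therefore makes no prediction for the facility location instances of [18]. We have not determined the rate for a prescribed number of scenarios, or for leaves that are infeasible on part of the box.

## References

1. S. Ahmed, F. G. Cabral, B. Freitas Paulo da Costa. Stochastic Lipschitz dynamic programming. *Math. Program.* 191 (2022).
2. M. Bansal, K.-L. Huang, S. Mehrotra. Decomposition algorithms for two-stage distributionally robust mixed binary programs. *SIAM J. Optim.* 28 (2018).
3. A. Bonito, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, J. W. Siegel. Sampling and reconstruction of convex functions. arXiv:2606.04190.
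4. J. Bourgain, V. D. Milman. New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. *Invent. Math.* 88 (1987).
5. E. M. Bronshtein, L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.* 16 (1975).
6. C. C. Carøe, R. Schultz. Dual decomposition in stochastic integer programming. *Oper. Res. Lett.* 24 (1999).
7. C. C. Carøe, J. Tind. L-shaped decomposition of two-stage stochastic programs with integer recourse. *Math. Program.* 83 (1998).
8. H. Deng, W. Xie. On the ReLU Lagrangian cuts for stochastic mixed integer programming. arXiv:2411.01229.
9. R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10 (1974).
10. B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10 (1960).
11. A. Hassanzadeh, T. K. Ralphs. A generalization of Benders' algorithm for two-stage stochastic optimization problems with mixed integer recourse. Technical report, Lehigh University (2014).
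12. G. Kuperberg. From the Mahler conjecture to Gauss linking integrals. *Geom. Funct. Anal.* 18 (2008).
13. N. van der Laan, W. Romeijnders. A converging Benders' decomposition algorithm for two-stage mixed-integer recourse models. *Oper. Res.* 72 (2024).
14. G. Lan, Z. Zhang. Optimal methods for convex risk averse distributed optimization. arXiv:2203.05117.
15. D. Levy, Y. Carmon, J. C. Duchi, A. Sidford. Large-scale methods for distributionally robust optimization. *NeurIPS* (2020).
16. Y. Li. Sample average approximation for distributionally robust optimization with $\phi$-divergences. arXiv:2604.10855.
17. F. Luo, S. Dey, S. Mehrotra. A cutting-plane and Benders' decomposition algorithm for two-stage distributionally robust convex programs. arXiv:2112.04160.
18. F. Luo, S. Mehrotra. A decomposition method for distributionally-robust two-stage stochastic mixed-integer cone programs. arXiv:1911.08713.
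19. A. S. Nemirovski, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley (1983).
20. Y. Qi, S. Sen. The ancestral Benders' cutting plane algorithm with multi-term disjunctions for mixed-integer recourse decisions in stochastic programming. *Math. Program.* 161 (2017).
21. D. Robertson, P. Cheng, J. K. Scott. On the convergence order of value function relaxations used in decomposition-based global optimization of nonconvex stochastic programs. *J. Global Optim.* (2025).
22. C. A. Rogers, G. C. Shephard. The difference body of a convex body. *Arch. Math.* 8 (1957).
23. S. Sen, H. D. Sherali. Decomposition with branch-and-cut approaches for two-stage stochastic mixed-integer programming. *Math. Program.* 106 (2006).
24. P. Zhang, R. Jiang. Generalized dual decomposition. arXiv:2605.14273.
25. S. Zhang, X. A. Sun. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. arXiv:1912.13278.
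26. S. Zhang, X. A. Sun. On distributionally robust multistage convex optimization: new algorithms and complexity analysis. arXiv:2010.06759.

## Appendix A Volume Inequalities for Convex Bodies

A convex body is a compact convex subset of $\mathbb R^n$ with nonempty interior. The proofs use three published results about a convex body $S$.

**Grünbaum's inequality [10].** Every halfspace whose boundary passes through the centroid of $S$ contains at least a fraction $(n/(n+1))^n>1/3$ of its volume.

**Rogers–Shephard inequality [22].** $\operatorname{vol}(S-S)\le\binom{2n}n\operatorname{vol}S\le\frac12\,4^n\operatorname{vol}S$.

**Reverse Santaló inequality [4], with the constant of [12].** If $S=-S$ and $S^\circ=\{w:w^\top s\le1\ \forall s\in S\}$, then $\operatorname{vol}S\cdot\operatorname{vol}S^\circ\ge\pi^n/n!$.
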